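# Achieving Optimal Realized Individual Regret in Multi-Agent Bandits by Letting the Lucky Explore

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), Wang et al. (2023) measure fairness by the expected regret of the agent whose realized reward ends up lowest. They protect this agent by dividing exploration equally. We ask whether equal division is the right way to do so.

Chance alone forces regret of order $\sqrt T$ on the worst-off of $M\ge2$ agents, so learning affects only the excess over this floor. For Bernoulli and Gaussian rewards we determine the optimal excess, with its exact constant. It is the Lai–Robbins bound divided by $M$, and it is attained even when one agent does all the exploring.

If the team must also name the best arm with error probability $e^{-L}$, equal division costs order $L$. The optimal additional cost is only of order $L^M/T^{(M-1)/2}$ for $L\le\sqrt T$. Error $\exp(-T^{1/2-1/(2M)})$ is therefore free, whereas equal division permits only polynomially small error at logarithmic excess.

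Finally, for Gaussian rewards, letting the richer half explore replaces the horizon $T$ in the regret bound by $T/\log M$. For two arms this is optimal, and equal division cannot achieve it.

## 1 Introduction

In CMA2B, $M$ agents play the same $K$-armed bandit for $T$ rounds and exchange messages. The group regret adds up their losses. A drone swarm or a network, however, may be only as good as its worst member. For this reason Wang et al. (2023, Eq. (2)) define the *individual regret* as

$$
\mathrm R^{\rm ind}_T=T\mu_1-\mathbb E\Big[\min_{i\in[M]}S_i(T)\Big],\tag{1}
$$

where $\mu_1$ is the best mean and $S_i(T)$ is the reward that agent $i$ actually collects.

The minimum in (1) is inside the expectation, and this matters. If it were outside, a random relabeling of the agents would make every algorithm perfectly fair.

Their algorithm, UCB-TCOM, makes all agents pull the same arm in every round. It rests on the principle that the worst agent is best protected when exploration is divided equally. But agents who pull the same arms still collect different rewards. Some are lucky, and a loss charged to a lucky agent may not affect (1) at all. This raises our question: **who should explore, and how much exploration can the team's luck pay for?**

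**Table 1.** Excess of (1) over its floor on a fixed instance. Here $c^*$ is the Lai–Robbins constant, $e^{-L}$ is the probability of naming a wrong arm, and gap factors are omitted from the first two excess bounds.

| | Excess | Error exponent $L$ at this excess | Communications |
|---|---|---|---|
| UCB-TCOM (Wang et al., 2023) | $O((K/M)\log T)$ | at most $O(\log T)$ | $O(KM\log\log T)$ |
| DoE-bandit (Yang et al., 2023) | $O((K/M)\log T)$ | at most $O(\log T)$ | $O(KM\log\Delta_2^{-1})$ |
| RICH-TEST (this paper) | $(1+o(1))\frac{c^*}{M}\log T$ | any $o\big(T^{\frac{M-1}{2M}}\log^{\frac1M}T\big)$ | at most $(6K+1)M$ |

**Contributions.** In §2 we separate (1) into an unavoidable floor and an excess. In §3 we design two algorithms that assign exploration to the agents who are ahead. In §4 we show that the first, RICH-TEST, attains the exact frontier between excess and identification error. The second, RICH-UCB, improves on equal division in large teams even when no identification is required.

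**Related works.** Later bounds on individual regret (Yang et al., 2023; Barnea et al., 2024) concern each agent's expected regret and do not see luck. Harada et al. (2025) study a realized minimum in an item-allocation model, at the coarser scale $\sqrt T$. For a single learner, identification error $e^{-L}$ costs regret of order $L$ (Bubeck et al., 2011; Yang et al., 2026). We show that the worst-off member of a team escapes this trade-off. Appendix A gives further comparisons and credits.

## 2 Model

**System model.** There are $K\ge2$ arms and $M\ge2$ agents. The rewards are either all Bernoulli with means in $(0,1)$, or all Gaussian with variance $1/4$. The family is known. An instance is a vector of means with a unique maximum.

For the analysis, order the means as $\mu_1>\mu_2\ge\dots\ge\mu_K$ and put $\Delta_k=\mu_1-\mu_k$. Let $\sigma^2$ be the variance of arm 1. Let $d(x,y)\ge2(x-y)^2$ be the KL divergence within the family, and set

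$$
c^*=\sum_{k>1}\frac{\Delta_k}{d(\mu_k,\mu_1)}.
$$

In round $t$, agent $i$ pulls $A_t^{(i)}$ and receives an independent reward $X_t^{(i)}(A_t^{(i)})$. Its *wealth* $S_i(t)$ is its total reward so far. Algorithms may randomize and may know $T$.

**Group regret.** Agent $i$ has pseudo-regret $R_i(t)=\sum_{u\le t}\Delta_{A_u^{(i)}}$, and the group regret is $\mathbb E\sum_iR_i(T)$. An algorithm is *equalizing* if $R_1(T)=\dots=R_M(T)$ almost surely. This includes every algorithm whose agents always pull the same arm.

**Floor and excess.** An agent sees only one arm per round, so we may couple the arms without changing the law of the game. Put $X_t^{(i)}(k)=\mu_k+\xi_t^{(i)}$ with i.i.d. Gaussian $\xi_t^{(i)}$, or $X_t^{(i)}(k)=\mathbb 1\{U_t^{(i)}\le\mu_k\}$ with i.i.d. uniform $U_t^{(i)}$. Define the *luck* and *deficit* of agent $i$ by

$$
W_i(t)=\sum_{u\le t}\big(X_u^{(i)}(1)-\mu_1\big),\qquad D_i(t)=t\mu_1+W_i(t)-S_i(t).
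$$

Under this coupling $D_i(t)\ge0$. Hence every algorithm satisfies

$$
\mathrm R_T^{\rm ind}\ge B_T:=-\mathbb E\min_iW_i(T)=(1+o(1))\,\sigma\sqrt T\;\mathbb E\max_iZ_i,\tag{2}
$$

where $Z_1,\dots,Z_M$ are i.i.d. standard Gaussians. The last step uses the central limit theorem and bounded second moments. A team that always pulls arm 1 attains $B_T$. The cost of learning is thus the *excess*

$$
\mathrm{Ex}_T=\mathrm R_T^{\rm ind}-B_T.
$$

An algorithm is *consistent* if $\mathrm{Ex}_T=o(T^a)$ for every $a>0$ on every instance.

**Reliability.** After round $T$ the team may name an arm $\hat k$. For a sequence $L=L_T\to\infty$, the algorithm is *$L$-reliable* if, on every instance, $\hat k$ is suboptimal with probability at most $e^{-(1-o(1))L}$.

**Communication times.** Each broadcast counts as one message. Our lower bounds allow unlimited communication.

## 3 Algorithm Design

Early in the game, every agent is about equally likely to finish last. A unit of loss then adds about $1/M$ to (1), whoever bears it. Late in the game the ranking is nearly settled, and the leaders have a surplus to spend. Both algorithms use this difference.

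### 3.1 RICH-TEST: Spending the Surplus

The building block is an identification routine that takes one sample per round. Each step uses fresh samples.

**TEST($\ell$).** Set $\eta=\ell^{-1/4}$, $m=\lceil\ell^{3/4}\rceil$ and $h=\lceil\ell^{3/2}\rceil$.

1. *Pilot.* Sample each arm $m$ times, obtaining means $\hat\mu_k$. Let $a$ maximize $\hat\mu_k$. Put $u_k=\hat\mu_k+2\eta$ and $v=\hat\mu_a-3\eta$. If $u_k+\eta>v$ for some $k\ne a$, go to step 3.
2. *Check.* Sample arm $a$ exactly $h$ times, and each $k\ne a$ exactly $n_k=\lceil\ell/d(u_k,v)\rceil$ times, obtaining means $\tilde\mu_k$. If $\tilde\mu_a\ge v+\eta$ and $\tilde\mu_k\le u_k$ for all $k\ne a$, return $a$.
3. *Fallback.* Sample each arm $h$ times and return the empirically best arm.

Since $d(u_k,v)\ge2\eta^2$ in step 2, we have $n_k\le h$. The routine therefore takes at most $3Kh$ rounds.

**Algorithm 1: RICH-TEST($L$).**

1. *Opening test.* Run TEST($\log T$), assigning its samples to agents by any fixed schedule. An agent who is not sampling pulls any arm during the pilot, and pulls $a$ afterwards. Let $b$ be the returned arm.
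2. *Exploitation.* From now on, an agent pulls $b$ whenever it is not sampling.
3. *Ledger.* After round $t_0=T-3K\lceil L^{3/2}\rceil$, each agent broadcasts its wealth. All agents record $y_i=S_i(t_0)$.
4. *Closing test.* Run TEST($L$). Each sample is taken by the agent with the largest $y_i$, with ties broken by index. After a check sample of arm $k$, subtract $\hat\mu_a-\hat\mu_k$ from the sampler's $y_i$. Name the returned arm as $\hat k$.

After each step of a test, the samplers broadcast their counts and averages, one message per arm. The ledger depends only on broadcast quantities, so all agents can maintain it. At most $(6K+1)M$ messages are sent.

### 3.2 RICH-UCB: Exploration by the Richer Half

In a large team, the agent who will finish last drops into the poorer half long before round $T$. Our second algorithm, for Gaussian rewards, exploits this without knowing $T$. All rewards are broadcast.

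**Algorithm 2: RICH-UCB.** Put $s^2=1/(4\lfloor M/2\rfloor)$. Treat the average reward of the richer $\lfloor M/2\rfloor$ agents in a round as one sample, of variance $s^2$. Let $n_k(t)$ count these samples of arm $k$ up to round $t$, and let $\hat\mu_{k,n}$ average the first $n$ of them. In round $t$:

1. The $\lfloor M/2\rfloor$ agents with the largest $S_i(t-1)$ pull an arm $a_t$ maximizing
$$\hat\mu_{k,n}+s\sqrt{12\log(t/n)/n},\qquad n=n_k(t-1).$$
This index is infinite if $n=0$.
2. The other agents pull an arm $b_t$ maximizing $n_k(t-1)$.

## 4 Theoretical Results

### 4.1 Result Overview

In Theorems 1 and 2, the instance and $M$ are fixed and $T\to\infty$. Unless stated otherwise, $T^{1/5}\le L\le T^{3/5}$. The frontier is described by

$$
G_T(c)=\frac1M\,\mathbb E\Big(c-\sigma\sqrt T\sum_{i}\big(Z_i-\min_jZ_j\big)\Big)_+ .
$$

This is the cost to the worst agent of a bill $c$ that is paid first from the other agents' surplus and then shared equally. We have $G_T(c)\sim c/M$ when $c/\sqrt T\to\infty$. When $c=o(\sqrt T)$, Lemma 2 gives

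$$
G_T(c)\sim\frac{c^M}{\sqrt M\,M!\,(2\pi\sigma^2T)^{(M-1)/2}}.\tag{3}
$$

**Theorem 1 (Upper bound).** *RICH-TEST($L$) is $L$-reliable, and on every instance*

$$
\mathrm{Ex}_T\le(1+o(1))\Big(\frac{c^*\log T}{M}+G_T(c^*L)\Big).
$$

*Without the closing test, the bound holds without the second term.*

**Theorem 2 (Lower bounds).** *The following hold on every instance.*

(i) *A consistent algorithm has $\mathrm{Ex}_T\ge(1-o(1))\,c^*\log T/M$.*

(ii) *An $L$-reliable algorithm has $\mathrm{Ex}_T\ge(1-o(1))\,G_T(c^*L)-o(\log T)$.*

(iii) *An algorithm with both properties has $\mathrm{Ex}_T\ge(1-o(1))\big(c^*\log T/M+G_T(c^*L)\big)$.*

(iv) *For any $L\to\infty$, an $L$-reliable equalizing algorithm has $\mathrm{Ex}_T\ge(1-o(1))\,c^*L/M$.*

The two terms arise at different times. Consistency forces exploration before luck reveals who will finish last. Reliability forces further exploration, which can wait until the end but must occur even on the rare runs with little surplus. The proofs are in Appendices B.2 and B.3. Combining Theorem 1, Theorem 2(iii) and (3) gives a sharp threshold.

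**Corollary 1 (Free reliability).** *An $L$-reliable algorithm with excess $(1+o(1))c^*\log T/M$ on every instance exists if and only if*

$$
L=o\big(T^{\frac12-\frac1{2M}}(\log T)^{\frac1M}\big).
$$

Requirements with $L<T^{1/5}$ are met by running the algorithm with $L=T^{1/5}$.

The next two theorems are non-asymptotic and concern Gaussian rewards. Their constants $C,c>0$ are universal.

**Theorem 3 (A shorter effective horizon).** *For all $M$, $K$ and $T$, RICH-UCB satisfies*

$$
\mathrm{Ex}_T\le C\Big(\frac{K}{M\Delta_2}\log\Big(8K+\frac{MT\Delta_2^2}{\log M}\Big)+K\Delta_K\Big).
$$

**Theorem 4 (Tightness for two arms).** *Let $(MT)^{-1/2}\le\Delta\le M^{-1/2}$. On at least one of the instances $(0,-\Delta)$ and $(0,\Delta)$, every algorithm has*

$$
\mathrm{Ex}_T\ge\frac{c}{M\Delta}\log\Big(2+\frac{MT\Delta^2}{\log M}\Big).
$$

*For equalizing algorithms, the same holds without the divisor $\log M$.*

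The proofs are in Appendices B.4 and B.5.

### 4.2 Discussions

**(a) Earlier logarithmic bounds.** By (2), the $O(\log T)$ bound in Eq. (5) of Wang et al. (2023) cannot hold for (1) as defined. Their symmetry argument concerns each agent's pseudo-regret. For equalizing algorithms, Lemma 1 turns such a bound into a bound on the excess, and Table 1 reads it this way.

**(b) Equal division is unnecessary early.** One agent may take every opening sample. Without the closing test, RICH-TEST is then a leader-follower algorithm, and it has the optimal constant. The factor $M$ that separates such algorithms from equalizing ones in pseudo-regret disappears under (1).

**(c) Equal division is harmful late.** Take two agents and $L=T^{1/4}$. The optimal excess is logarithmic, while every equalizing algorithm pays order $T^{1/4}$. The exponent in Corollary 1 has a simple source. A bill of order $L$ reaches the worst agent only if all agents finish within $O(L)$ of each other, which has probability of order $(L/\sqrt T)^{M-1}$.

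**(d) What reliability buys.** Suppose the team then plays $e^{L/2}$ further games of $T$ rounds, each scored by (1), and always pulls $\hat k$. Each game has excess $O(Te^{-L})$. Their total excess is $o(1)$.

**(e) Large teams.** Theorems 3 and 4 match for two arms. At $MT\Delta^2=\log M$, every equalizing algorithm is worse than RICH-UCB by a factor of order $\log\log M$. This factor grows slowly, but it shows that equal division is not order-optimal even for (1) alone.

## 5 Conclusion

We determined the exact cost of learning and of identification to the worst-off agent. Early exploration costs that agent a $1/M$ share however it is assigned, while late exploration can be paid for by luck. Two questions remain open: the sharp dependence on $K$ in Theorem 3, and whether that bound can be attained with few broadcasts.

## A Related Works

**Charging those who are ahead.** Ben-Porat et al. (2025) reduce envy by nudging richer users to arrive first, so that they explore. In their model rewards are shared within a round, and the target is the difference between users' rewards. Helping the laggard is also the optimal rule in Aldous's "Up the River" problem (Tang and Tsai, 2018). Conservative bandits spend accumulated slack on exploration (Wu et al., 2016). These works do not determine the excess studied here or its frontier with identification.

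**Borrowed tools.** The pilot-and-check design is in the style of Jin et al. (2021). The index in RICH-UCB is anytime MOSS with a larger constant (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). Recommending the most-pulled arm appears in Bubeck et al. (2011), and separating exploration from exploitation in Avner et al. (2012). Lemma 5 is the change of measure of Lai and Robbins (1985). The two-instance comparison in Theorem 4 follows Bubeck et al. (2013).

## B Proofs

We drop the time argument when it equals $T$. Let $\mathcal F_t$ be generated by the algorithm's random seeds and all reward variables up to round $t$.

All rewards are $1/2$-sub-Gaussian. For a centered random walk $\Sigma_n$ with $s$-sub-Gaussian steps, we use the standard maximal inequalities

$$
\mathbb P\big(\max_{n\le N}\Sigma_n\ge x\big)\le e^{-x^2/(2Ns^2)},\qquad
\mathbb P(\exists n\ge N:\Sigma_n\ge n\varepsilon)\le e^{-N\varepsilon^2/(2s^2)}.\tag{4}
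$$

### B.1 Preliminaries

Let $I$ minimize $W_i$, and let $V=\sum_i(W_i-W_I)$ be the total surplus. For $r\in\mathbb R^M$ put

$$
\Psi(r)=\max_i\big[r_i-(W_i-W_I)\big].
$$

Then $\mathrm{Ex}_T=\mathbb E\Psi(D)$. The function $\Psi$ is monotone, and adding a constant to every coordinate adds that constant to $\Psi$. If $J$ minimizes $W_i-r_i$, then

$$
\max\Big\{r_I,\ \frac{\sum_ir_i-V}{M}\Big\}\le\Psi(r)\le r_J.\tag{5}
$$

The lower bounds come from the term $i=I$ and from the average of the terms. The upper bound holds because the maximum is attained at $J$. In particular, $\Psi(r)\ge0$ when $r\ge0$.

**Lemma 1.** *For $0<\varepsilon<1$,*

$$
\mathbb E\Psi((1-\varepsilon)R)-2M/\varepsilon\le\mathrm{Ex}_T\le\mathbb E\Psi((1+\varepsilon)R)+2M/\varepsilon.
$$

*For Gaussian rewards, $D=R$.*

*Proof.* The Gaussian case is immediate from the coupling.

In the Bernoulli case, a pull of arm $k$ adds a conditionally Bernoulli($\Delta_k$) variable to the deficit. So $\exp(\lambda D_i(t)-(e^\lambda-1)R_i(t))$ is a supermartingale for each real $\lambda$. Take $\lambda=\pm\varepsilon$ and use $e^\lambda-1\le\lambda+\lambda^2$. Markov's inequality shows that $\zeta=\max_i(|D_i-R_i|-\varepsilon R_i)_+$ satisfies $\mathbb P(\zeta>x)\le2Me^{-\varepsilon x}$. Thus $\mathbb E\zeta\le2M/\varepsilon$, and the properties of $\Psi$ give the claim. ∎

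**Lemma 2.** *Formula (3) holds, and $G_T(\lambda c)\le\lambda^MG_T(c)$ for $\lambda\ge1$. If $c_T/L\to c>0$, then $\mathbb E(c_T-V)_+/M\sim G_T(cL)$.*

*Proof.* Let $F$ be the distribution function of $V_Z=\sum_i(Z_i-\min_jZ_j)$. Then

$$
G_T(c)=\frac{\sigma\sqrt T}{M}\int_0^{c/(\sigma\sqrt T)}F(v)\,dv.
$$

Let $\varphi$ be the standard Gaussian density. Conditioning on the minimum gives

$$
F(v)=M\int\varphi(z)\int_{x\ge0,\ \sum x_j\le v}\prod_{j=1}^{M-1}\varphi(z+x_j)\,dx\,dz.
$$

By dominated convergence, $F(v)\sim\frac{Mv^{M-1}}{(M-1)!}\int\varphi^M$ as $v\to0$. Since $\int\varphi^M=M^{-1/2}(2\pi)^{-(M-1)/2}$, integration gives (3).

The variable $V_Z$ is a positively homogeneous function of the projection of $Z$ orthogonal to $(1,\dots,1)$. That projection has a radially decreasing density in dimension $M-1$. Hence $F(\lambda v)\le\lambda^{M-1}F(v)$, which gives the scaling inequality. That inequality also implies $G_T(cL)\ge T^{-O(1)}$.

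For the last claim we use the theorem of Komlós et al. (1976). For i.i.d. summands with a finite moment generating function near zero, it gives a coupling with

$$
\mathbb P\big(|W_i-\sigma\sqrt TZ_i|>\alpha\log T+x\big)\le\alpha e^{-x/\alpha},
$$

where $\alpha$ depends only on their law. Couple the agents independently and take $x=\log^2T$. Then $|V-\sigma\sqrt TV_Z|=o(L)$ outside an event of probability $T^{-\omega(1)}$. The scaling inequality absorbs the $o(L)$ error, and the exceptional event contributes $o(G_T(cL))$. ∎

**Lemma 3 (Early losses are shared).** *Let $\tau=o(T)$. Let $x$ and $u$ be $\mathcal F_\tau$-measurable vectors with deterministic bounds $\max_i|x_i|=o(\sqrt T)$ and $0\le u_i\le U_T$. If $J$ minimizes $W_i-x_i$, then*

$$
\mathbb Eu_J=\frac1M\mathbb E\sum_iu_i+o(U_T).
$$

*Proof.* The vector $(W(T)-W(\tau))/\sqrt T$ is independent of $\mathcal F_\tau$. It converges in law to i.i.d. nondegenerate Gaussians, whose minimizer is unique and uniform. Meanwhile, $(W(\tau)-x)/\sqrt T\to0$ in probability. Hence $\mathbb P(J=i\mid\mathcal F_\tau)\to1/M$ in probability, and so in $L^1$. Multiply by $u_i$ and sum over $i$. ∎

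### B.2 Proof of the Upper Bound (Theorem 1)

Call a run of TEST *clean* if all its pilot and check means are within $\eta$ of the true means.

**Lemma 4.** *Fix an instance and let $\ell$ be large. TEST($\ell$) errs with probability at most $2e^{-\ell}$. It is clean with probability at least $1-4Ke^{-2\ell^{1/4}}$. A clean run returns arm 1 in step 2, and $n_k=(1+o(1))\ell/d(\mu_k,\mu_1)$ uniformly over clean runs.*

*Proof.* Condition on a pilot that leads to step 2 with $a\ne1$.

- If $\mu_a\le v$, then $\tilde\mu_a\ge v+\eta$ has probability at most $e^{-2h\eta^2}\le e^{-\ell}$.
- Otherwise $\mu_1>v>u_1$. By Chernoff's bound, $\tilde\mu_1\le u_1$ has probability at most $e^{-n_1d(u_1,v)}\le e^{-\ell}$.

The fallback errs with probability at most $Ke^{-h\Delta_2^2}\le e^{-\ell}$. This proves the error bound.

If the pilot means are within $\eta$ of the truth, then $a=1$ and step 2 is run. Continuity of $d$ gives the estimate of $n_k$, so $n_k\ge m$. Each of the $2K$ means therefore violates cleanness with probability at most $2e^{-2m\eta^2}\le2e^{-2\ell^{1/4}}$. On a clean run $|\tilde\mu_k-\hat\mu_k|\le2\eta$ for all $k$, so the check succeeds. ∎

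*Proof of Theorem 1.* Reliability follows from Lemma 4, whoever takes the samples.

Fix $\varepsilon\in(0,1)$. The opening test ends by round $\tau=3K\lceil\log^{3/2}T\rceil$. Put $r=R(\tau)$ and $q=R-r$.

*Opening cost.* On a clean opening run, $\sum_ir_i\le(1+o(1))c^*\log T$, because the pilot lasts $o(\log T)$ rounds. On any run, $r_i\le\Delta_K\tau$. By Lemma 4, unclean runs contribute $o(1)$ to $\mathbb E\max_ir_i$. Apply (5) and then Lemma 3, with $x=(1+\varepsilon)r$ and $u=r\,\mathbb 1\{\text{clean}\}$. This gives

$$
\mathbb E\Psi((1+\varepsilon)r)\le(1+\varepsilon+o(1))\frac{c^*\log T}{M}.\tag{6}
$$

*Closing cost.* Let $E$ be the event that $b=1$, the closing run is clean, and $\max_i|W_i-W_i(t_0)|\le L^{7/8}$. By Lemma 4 and (4), $\mathbb P(E^c)\le3/T$ for large $T$. So $E^c$ contributes $O(1)$ to $\mathbb E\Psi((1+\varepsilon)R)$.

Let $\hat q_i$ be the total amount subtracted from ledger entry $i$. Uniformly on $E$,

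$$
S_i(t_0)-t_0\mu_1=W_i+o(L),\qquad q_i=\hat q_i+o(L),\qquad\sum_i\hat q_i=(1+o(1))c^*L.
$$

The first estimate uses $D_i(t_0)=O(\tau)$. For the others, the pilot costs $O(L^{3/4})$, and each of the $O(L)$ suboptimal check samples is mispriced by at most $2\eta$.

Consider an agent $i$ who takes a closing sample. Just before its last sample, its ledger entry is the largest. That entry is therefore at least the final average of the entries, since entries never increase. A single charge is $O(1)$, so

$$
W_i-q_i\ge\frac1M\sum_jW_j-\frac{c^*L}{M}-o(L).
$$

Since $r_i=o(L)$ and $q_i\le(1+o(1))c^*L$, it follows that

$$
(1+\varepsilon)R_i-(W_i-W_I)\le\frac{(1+M\varepsilon+o(1))c^*L-V}{M}.
$$

Every other agent has $q_i=0$. Thus, on $E$,

$$
\Psi((1+\varepsilon)R)\le\Psi((1+\varepsilon)r)+\frac{\big((1+M\varepsilon+o(1))c^*L-V\big)_+}{M}.
$$

Lemmas 1 and 2, together with (6), now give

$$
\mathrm{Ex}_T\le(1+\varepsilon+o(1))\frac{c^*\log T}{M}+\big((1+M\varepsilon)^M+o(1)\big)G_T(c^*L)+O(1/\varepsilon).
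$$

As $\varepsilon$ is arbitrary, the theorem follows. Without the closing test, $q=0$ whenever $b=1$, so (6) suffices. ∎

### B.3 Proof of the Lower Bounds (Theorem 2)

Fix $\varepsilon\in(0,1/3)$ and an arm $k>1$. Let $N_k(t)$ count the team's pulls of $k$ up to round $t$. Form a second instance, marked by primes, by raising $\mu_k$ to some $\mu_k'>\mu_1$ with $d(\mu_k,\mu_k')\le(1+\varepsilon)d(\mu_k,\mu_1)$. Put $n(\ell)=(1-2\varepsilon)\ell/d(\mu_k,\mu_1)$.

**Lemma 5.** *There is $\gamma>0$ such that every event $E\subseteq\{N_k(t)\le n(\ell)\}$ determined by the seeds and the observations up to round $t$ satisfies*

$$
\mathbb P(E)\le e^{(1-\varepsilon/2)\ell}\,\mathbb P'(E)+e^{-\gamma\ell}.
$$

*Proof.* The log-likelihood ratio is a random walk evaluated at step $N_k(t)$. Its increments are sub-Gaussian with mean $d(\mu_k,\mu_k')$. Its total drift over $n(\ell)$ steps is at most $(1-\varepsilon)\ell$. By (4), it exceeds $(1-\varepsilon/2)\ell$ within these steps with probability at most $e^{-\gamma\ell}$. Change measure on the part of $E$ where the log-likelihood ratio is at most $(1-\varepsilon/2)\ell$. ∎

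*Proof of Theorem 2.* We first find the exploration that each hypothesis forces.

*Reliability.* Apply Lemma 5 with $\ell=L$ and $E=\{N_k(T)\le n(L),\ \hat k=1\}$. Both $\mathbb P'(E)$ and $\mathbb P(\hat k\ne1)$ are at most $e^{-(1-o(1))L}$. A union bound over $k$ gives

$$
\mathbb P\Big(\sum_iR_i<(1-2\varepsilon)c^*L\Big)\le e^{-\Omega(L)}.\tag{7}
$$

This step needs only $L\to\infty$. For an equalizing algorithm, $\Psi((1-\varepsilon)R)=(1-\varepsilon)\sum_iR_i/M$. So (7) and Lemma 1 prove (iv).

*Consistency.* Let $\tau=\lceil T/\log T\rceil$, $\delta=\mu_k'-\mu_1$ and $E=\{N_k(\tau)\le n(\log T)\}$.

In the primed instance, for large $T$, the event $E$ forces a total pseudo-regret of at least $\delta\tau$. The surplus in that instance exceeds $\delta\tau/4$ with probability $T^{-\omega(1)}$, by (4). Outside this exception, $E$ and (5) imply $\Psi(R/2)\ge\delta\tau/(4M)$. Markov's inequality and Lemma 1 with parameter $1/2$ give

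$$
\mathbb P'(E)\le\frac{4M(\mathrm{Ex}_T'+4M)}{\delta\tau}+T^{-\omega(1)}\le T^{-1+o(1)}.
$$

Lemma 5 now yields $\mathbb P(E)\to0$. A union bound over $k$ gives

$$
\mathbb P\Big(\sum_iR_i(\tau)<(1-2\varepsilon)c^*\log T\Big)\to0.\tag{8}
$$

*Adding the two costs.* For a consistent algorithm, put $u=R(\tau)\min\{1,\ c^*\log T/\sum_iR_i(\tau)\}$. Otherwise put $u=0$. For a reliable algorithm, put $c=(1-2\varepsilon)c^*L$. Otherwise put $c=0$.

Use (5), the identity $\max\{x,y\}=x+(y-x)_+$, and the bound $u_I\le c^*\log T$. They give

$$
\Psi((1-\varepsilon)R)\ge(1-\varepsilon)u_I+\frac{\big((1-\varepsilon)c-Mc^*\log T-V\big)_+}{M}\,\mathbb 1\Big\{\sum_iR_i\ge c\Big\}.
$$

Under consistency, (8) and Lemma 3 with $x=0$ bound the mean of the first term below by $(1-3\varepsilon-o(1))c^*\log T/M$.

Under reliability, (7) and Lemma 2 bound the mean of the second term below by $((1-3\varepsilon)^M-o(1))G_T(c^*L)$.

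Lemma 1 loses a further $2M/\varepsilon$. Letting $\varepsilon\to0$ slowly proves (i), (ii) and (iii). ∎

### B.4 Proof for RICH-UCB (Theorem 3)

Here $C$ denotes a universal constant that may change between lines. Note that $1/(2M)\le s^2\le1/M$. Put

$$
H(t)=\frac{K}{M\Delta_2}\log(8K+Mt\Delta_2^2)+K\Delta_K,\qquad T_0=\frac{T}{\log M}.
$$

Then $H(\lambda t)\le\lambda H(t)$ for $\lambda\ge1$, and $H(t+1)\le2H(t)$. We must show that $\mathrm{Ex}_T\le CH(T_0)$.

**Lemma 6.** *We have $\big\|\sum_{u\le t}\Delta_{a_u}\big\|_{L^2}\le CH(t)$ and $\mathbb E\sum_{u\ge1}\Delta_{b_u}\le CH(0)$.*

*Proof.* The richer half is chosen before the round's noise is drawn. The samples of arm $k$ may therefore be taken from an i.i.d. $N(\mu_k,s^2)$ sequence.

For $\varepsilon>0$ put $v=s^2/\varepsilon^2$. Define the following variables, each equal to zero if no such time exists.

- $\kappa_k$ is the last $n$ with $\hat\mu_{k,n}>\mu_k+\varepsilon$.
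- $\tau$ is the last $t$ such that $\hat\mu_{1,n}+s\sqrt{12\log(t/n)/n}<\mu_1-\varepsilon$ for some $n<t$.

By (4), $\mathbb P(\kappa_k\ge x)\le e^{-x/(2v)}$. Applying (4) to the ranges $N/2<n\le N$ gives

$$
\mathbb P(\tau\ge t)\le\sum_{N=1,2,4,\dots}(N/t)^3e^{-N/(8v)}\le C(v/t)^3.
$$

Hence $\|\tau\|_{L^2}+\|\kappa_k\|_{L^2}\le Cv$ and $\mathbb E\max_k\kappa_k\le Cv\log(2K)$.

Suppose $a_t=k$, where $\Delta_k\ge4\varepsilon$ and $n=n_k(t-1)>\tau+\kappa_k$. The index of arm 1 is then at least $\mu_1-\varepsilon$, while $\hat\mu_{k,n}\le\mu_k+\varepsilon$. So the bonus of arm $k$ is at least $2\varepsilon$, which means

$$
n\le3v\log(t/n).\tag{9}
$$

With $\varepsilon=\Delta_k/4$, this gives $n_k(t)\le1+\tau+\kappa_k+3v\log(e+t/v)$. Multiply by $\Delta_k$ and sum the $L^2$ norms over $k>1$. Since $x\mapsto\log(8K+Mtx^2)/x$ is decreasing, the first claim follows.

For the second claim, fix $\delta\in(0,\Delta_K)$ and take $\varepsilon=\max\{\delta,\Delta_2\}/4$. Suppose $b_t=k$ with $\Delta_k>\delta$ and $t\ge2$. Write $n_k(t-1)=n+1$. As $k$ is the most-pulled arm, $t-1\le K(n+1)$. If $n\ge1$, its latest pull thus occurred by round $2Kn$. Applying (9) to that pull gives

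$$
t\le1+K\big(1+\tau+\max_k\kappa_k+3v\log(2K)\big).
$$

The expected number of rounds with $\Delta_{b_t}>\delta$ is therefore at most

$$
CK\Big(1+\frac{\log(2K)}{M\max\{\delta,\Delta_2\}^2}\Big).
$$

Integrating over $\delta\in(0,\Delta_K)$ completes the proof. ∎

*Proof of Theorem 3.* Put $Q=\sum_{t\le T}(\Delta_{a_t}+\Delta_{b_t})$. Then $0\le R_i(t)\le Q$ for all $i$ and $t\le T$, and $\mathrm{Ex}_T\le\mathbb EQ\le CH(T)$. This settles bounded $M$, so assume that $M$ exceeds a large universal constant.

*Reduction.* Let $\theta=MT\Delta_2^2$. We have $H(T)\le2H(T_0)$, and are done, in each of these cases:

- $K>\log M$ or $\theta>\log^2M$, since then $8K+\theta\le(8K+\theta/\log M)^2$;
- $\theta<1$;
- $K\Delta_K\ge H(T)/2$.

In the remaining case, $H(T)\le C\sqrt{T/M}\,\log^2M$. With $\rho=\sqrt T\,M^{-1/4}$, Markov's inequality gives $\mathbb P(Q>\rho)\le CM^{-1/4}\log^2M$.

*The poorest agent is the unluckiest.* The gap between the two largest $Z_i$ exceeds $\delta$ with probability

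$$
\mathbb E\,e^{-\delta\max_iZ_i-\delta^2/2}\ge1-\delta\sqrt{2\log M}-\delta^2/2.
$$

The expression on the left follows by shifting the largest coordinate by $\delta$. Also, $\mathbb P(\max_iZ_i<\sqrt{\log M})\le e^{-M^{1/3}}$ for large $M$.

Take $\delta=2M^{-1/4}$ and $\beta=1/(10\sqrt{T_0})$. Outside an event of probability at most $M^{-1/5}$,

$$
Q\le\rho,\qquad\min_{i\ne I}W_i-W_I>\rho,\qquad W_I\le-5\beta T.\tag{10}
$$

On (10), the agent $J$ with the least final wealth is $I$.

*This agent leaves the richer half early.* Fix an integer $1\le j\le\log M$, and consider the times $t\in[jT_0,T]$.

Call agent $i$ *calm* if $|W_i(t)|\le\beta t$ at all these times. Call it *steady* if $|W_i(t)/t-W_i/T|\le2\beta$ at all these times. By (4), a fixed agent fails to be calm with probability at most $2e^{-j/50}$. Every calm agent is steady.

Steadiness depends only on the Gaussian bridges $W_i(t)-(t/T)W_i$. These are independent of the endpoints, and hence of $I$. So $I$ fails to be steady with probability at most $2e^{-j/50}$. By Markov's inequality, fewer than $M/2$ agents are calm with probability at most $4e^{-j/50}$.

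If (10) holds and $I$ is steady, then $W_I(t)\le-3\beta t$ at all these times. Every calm agent then leads $I$ in wealth by at least $2\beta T_0-\rho>0$.

Let $E_j$ be the event that $J$ is in the richer half in some round $t\ge jT_0+1$. We have shown that

$$
\mathbb P(E_j)\le6e^{-j/50}+M^{-1/5}\le7e^{-j/50}.
$$

The bound $\mathbb P(E_j)\le7e^{-j/50}$ is trivial for $j=0$, and $E_j$ is empty for $j>\log M$.

*Summation.* Group the rounds into blocks $jT_0\le t-1<(j+1)T_0$. By (5), the Cauchy–Schwarz inequality and Lemma 6,

$$
\mathrm{Ex}_T\le\mathbb ER_J\le CH(0)+C\sum_{j\ge0}H\big((j+1)T_0+1\big)\sqrt{\mathbb P(E_j)}\le CH(T_0).\qquad∎
$$

### B.5 Proof of Tightness (Theorem 4)

Use unprimed symbols for $(0,-\Delta)$ and primed symbols for $(0,\Delta)$. In both instances, $W_i$ is the total noise of agent $i$. Let $N_{i,2}(t)$ count that agent's pulls of arm 2, and put $n(t)=\mathbb E\sum_iN_{i,2}(t)$. Fix an integer $1\le\tau\le\lceil T/2\rceil$.

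*Too little exploration is costly.* Let $t\le T/2$. The seeds and observations up to round $t$ have KL divergence $8\Delta^2n(t)$ between the two instances.

Given these data, $W$ is Gaussian with covariance $\frac{T-t}{4}\mathrm{Id}$ in both instances. Its two conditional means differ by $2\Delta N_{i,2}(t)$ in coordinate $i$. Revealing $W$ therefore adds divergence

$$
\frac{8\Delta^2}{T-t}\,\mathbb E\sum_iN_{i,2}(t)^2\le8\Delta^2n(t).
$$

The enlarged data determine the arm that agent $I$ pulls in round $t+1$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to the event that this arm is 2, and sum over $t<\tau$. Since $\mathrm{Ex}_T\ge\mathbb ER_I$ in both instances by (5),

$$
\mathrm{Ex}_T+\mathrm{Ex}_T'\ge\frac{\Delta\tau}{2}\,e^{-16\Delta^2n(\tau-1)}.\tag{11}
$$

*Early exploration cannot avoid agent $I$.* Take $\lfloor T/\tau\rfloor$ disjoint blocks of $\tau$ rounds. Their noises are independent, and by symmetry each has the same mutual information with $I$. By independence, these informations sum to at most the entropy of $I$, which is $\log M$. So the mutual information between $I$ and $\mathcal F_\tau$ is at most $2\tau\log M/T$.

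By Pinsker's inequality, their joint law is within $\sqrt{\tau\log M/T}$ of the product law in total variation. Since $I$ is uniform,

$$
\mathrm{Ex}_T\ge\frac{\Delta n(\tau)}{M}-\Delta\tau\sqrt{\frac{\tau\log M}{T}}.\tag{12}
$$

*Choice of $\tau$.* Put $t_\Delta=1/(M\Delta^2)\in[1,T]$ and $x=MT\Delta^2/\log M$.

With $\tau=\lceil t_\Delta/2\rceil$ and $n(\tau-1)\le Mt_\Delta/2$, inequality (11) gives $\mathrm{Ex}_T+\mathrm{Ex}_T'\ge e^{-8}/(4M\Delta)$. This proves the theorem for bounded $x$.

For large $x$, take $\tau=\lfloor t_\Delta x^{1/3}\rfloor\le T/2$. The subtracted term in (12) is then at most $1/(M\Delta)$.

- If $\Delta^2n(\tau)\ge(\log x)/96$, then (12) gives $\mathrm{Ex}_T\ge((\log x)/96-1)/(M\Delta)$.
- Otherwise, (11) gives $\mathrm{Ex}_T+\mathrm{Ex}_T'\ge x^{1/6}/(4M\Delta)$.

Either case proves the general bound.

*Equalizing algorithms.* Here $\mathrm{Ex}_T=\Delta n(T)/M$. Put $\theta=MT\Delta^2$. Bounded $\theta$ is covered by the first choice of $\tau$ above. For large $\theta$, take $\tau=\lceil T/2\rceil$.

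- If $\Delta^2n(\tau)\ge(\log\theta)/32$, then $\mathrm{Ex}_T\ge(\log\theta)/(32M\Delta)$.
- Otherwise, (11) gives $\mathrm{Ex}_T+\mathrm{Ex}_T'\ge\sqrt\theta/(4M\Delta)$.

This proves the second bound. ∎
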